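# A Shannon–Hartley law for the delay margin of multi-delay stochastic systems with control-dependent noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how large the mean-square delay margin of a coupled plant can be when its inputs cross a fixed network with multiple delays and independent multiplicative noises. Let $C(W)$ be the water-filling capacity of the network when only $W$ signal dimensions per time step may be used. We first prove that a plant with $n$ unstable eigenvalues that is stabilizable at a known delay $D$ has topological entropy at most $(1+\frac{L}{D+1})\,C(\frac{n}{D+1})$, where $L$ is the delay spread. For every network with finite signal-to-noise ratio, we then construct real plants that attain this bound up to a factor tending to one as $n,D\to\infty$, in any proportion. For multi-path routing networks and any fixed entropy below capacity, it follows that the best delay margin grows linearly in $n$, with an explicit slope.

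## I. Introduction

Mean-square stabilization with delayed and noisy inputs is well understood for an individual plant. Riccati criteria were obtained for one delay in [2] and for several delays in [3]. Tan, Zhang, Sui and Wong [1] reduced the multi-delay problem with control-dependent noises to one Riccati equation, or one linear matrix inequality, of the order of the plant. Frequency-domain thresholds are given in [4]–[7]. These tests depend on the arguments of the unstable poles as well as their moduli, and for several inputs also on the pole directions.

Explicit delay margins are harder to obtain. Theorem 4 of [1] gives one for diagonal systems. It rests on the fact that a scalar subsystem with unstable pole $a$ and signal-to-noise ratio (SNR) $s$ is stabilizable at delay $D$ exactly when
$$(a^2-1)a^{2D}<s. \tag{1}$$
In a diagonal system every mode has its own input and there is a single path. This leaves open what delay can be tolerated when many modes share the inputs, or when several paths interfere.

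A second line of work measures instability by the topological entropy. Without delay, entropy governs stabilization over fading channels [8], [9]. The supremum of the entropy over plants of *unrestricted order* that can be stabilized through a Gaussian channel is its feedback capacity [10]–[12]; see [13] for that capacity in the vector case. These results do not say what remains of the capacity when the delay is long and the order is limited. To our knowledge, this trade-off has not been determined before.

We show that the number of unstable modes per unit of delay acts as a **bandwidth**. Consider one path with $m$ inputs and SNR $s$. A stabilizable plant with $n$ unstable eigenvalues and entropy $H$ must satisfy
$$H\le \frac W2\ln\Big(1+\frac{ms}{W}\Big),\qquad W=\min\Big\{m,\frac n{D+1}\Big\}, \tag{2}$$
and this bound is asymptotically attained as $D\to\infty$. The right side is Shannon's formula for a band-limited channel [14]. We prove the corresponding law for matrix-valued multi-delay networks with independent noises and finite SNR. There the noise covariance itself depends on the control.

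For the upper bound, we group time into blocks of $D+1$ steps. No feedback acts within a block, and the unstable modes receive at most $n$ linear combinations of it. We combine this observation with Bode's integral, used as in [10], and a circulant embedding, as in [15]. For the construction, we run the Schalkwijk–Kailath filter (see [10], [12]) on the time scale of the delay, with a matrix gain that varies with frequency. The plant is then read off from the zeros of the resulting sensitivity function.

*Notation.* $X'$ and $X^*$ are the transpose and conjugate transpose, and matrix inequalities refer to the semidefinite order. We write $x_+=\max\{x,0\}$ and $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})\,d\theta$. Taylor coefficients with negative index are zero. Eigenvalues and zeros are counted with multiplicity. Eigenvalues of positive semidefinite matrices are listed in decreasing order and padded with zeros.

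## II. Problem formulation

Consider
$$x_{t+1}=Ax_t+B\Big(\sum_{\tau=0}^{L}h_\tau u_{t-D-\tau}+\sum_j\omega_t^jc_ju_{t-\tau_j}\Big), \tag{3}$$
where $u_t\in\mathbb R^r$, $h_\tau,c_j\in\mathbb R^{m\times r}$, and $j$ ranges over a finite set. The $\omega_t^j$ are independent, with mean zero and variance one. The lags $\tau_j\in\{0,\dots,D+L\}$ may depend on $D$ in any way.

We call the real pair $(A,B)$ the *plant*. The *network* is fixed and is described by
$$h(w)=\sum_{\tau=0}^L h_\tau w^\tau,\qquad \mathcal N(U)=\sum_jc_jUc_j'.$$
Throughout, $N=D+1$.

**Definition 1.** System (3) is *stabilizable at delay $D$* if, for every initial state and input history, there is a control with $\mathbf E|x_t|^2+\mathbf E|u_t|^2\to0$. Here $u_t$ may be any square-integrable function of the noises before time $t$. The *delay margin* $D_{\max}$ is the supremum of those $D$ for which (3) is stabilizable at each delay $0,\dots,D$.

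As in [1, Theorem 3], the controller may depend on the delay. Lemma 1 will show that the linear controllers of [1] lose nothing against Definition 1.

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $A$ of modulus greater than one, in order of decreasing modulus. We call them *unstable*. The entropy is $H(A)=\sum_i\ln|\lambda_i|$. We study two quantities, both suprema over plants with at most $n$ unstable eigenvalues:

- $\mathcal H(n,D)$, the supremum of $H(A)$ subject to $D_{\max}\ge D$;
- $\Delta(n,H)$, the supremum of $D_{\max}$ subject to $H(A)\ge H$.

**Remark 1.** With independent noises, the general model of [1] is the case $B=I$, $D=0$. The model used for the delay margin in [1, Section IV] is the case $B=I$, $L=0$, with noise lags $0$ and $D$. The routing network of [1, Remark 1] is treated in Section IV.

**Assumption 1 (finite SNR).** We have $h\not\equiv0$, and there is $\Gamma<\infty$ such that
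$$\sum_\tau(\ell'h_\tau v)^2\le\Gamma\sum_j(\ell'c_jv)^2\qquad(\ell\in\mathbb R^m,\ v\in\mathbb R^r).$$

Remark 2 shows that no finite bound on the entropy exists without such a $\Gamma$.

A *spectrum* is a bounded measurable $r\times r$ Hermitian function $Q\ge0$ on the unit circle with $Q(\bar w)=\overline{Q(w)}$. For a real $m\times m$ matrix $\Sigma>0$, set
$$R_\Sigma(Q)=\tfrac12\big\langle\ln\det(I+\Sigma^{-1}hQh^*)\big\rangle .$$
The *capacity at bandwidth* $W>0$ is
$$C(W)=\sup_{\Sigma,Q}\big\{R_\Sigma(Q):\ \Sigma>\mathcal N(\langle Q\rangle),\ \langle\operatorname{rank}Q\rangle\le W\big\}. \tag{4}$$
It depends on neither the plant nor $D$.

## III. Main results

### A. An upper bound on the entropy

Let $\Sigma>0$ be real. Let $G(w)=\sum_{t\ge0}G_tw^t$ have real $r\times m$ coefficients and be analytic near the closed unit disc. Define
$$g=\Sigma^{-1/2}h,\qquad U=\sum_tG_tG_t',\qquad S(w)=I+w^Ng(w)G(w)=\sum_tS_tw^t. \tag{5}$$
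Call $(\Sigma,G)$ *feasible* if $\Sigma>\mathcal N(U)$. The first lemma is a form of the usual interpolation description of stabilizing loops; compare [4]–[8].

**Lemma 1.**

a) Suppose (3) is stabilizable at delay $D$. Then a constant linear feedback of $(x_t,u_{t-1},\dots,u_{t-D-L})$ stabilizes it. Moreover, there is a feasible pair with the following property. Whenever $JA=A_1J$, where the complex matrix $J$ has full row rank and all eigenvalues of $A_1$ are unstable, the pair $(A_1,JB)$ is controllable and
$$\sum_{t\ge0}A_1^{-t}JB\Sigma^{1/2}S_t=0. \tag{6}$$

b) Let $(\Sigma,G)$ be feasible with $G$ a polynomial. Let $w_1,\dots,w_n$ be a selection of zeros of $\det S$ in the open unit disc that is closed under conjugation. Then some real controllable plant with eigenvalues $1/w_1,\dots,1/w_n$ has $D_{\max}\ge D$.

**Proof.** See Appendix A. ∎

Take the pair from Lemma 1a). Let $e_t$, $t\in\mathbb Z$, be white noise with covariance $I_m$, and put
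$$\bar u_t=\sum_kG_ke_{t-k},\qquad v_t=\sum_{\tau=0}^Lg_\tau\bar u_{t-\tau}.$$
Let $V$ be the covariance matrix of $(v_0,\dots,v_{N-1})$, with eigenvalues $\nu_i$.

**Lemma 2.** If $A$ has at least $k\ge1$ unstable eigenvalues, then
$$\prod_{i=1}^k|\lambda_i|^{2N}\le\prod_{i=1}^k(1+\nu_i). \tag{7}$$

**Proof.** By Schur triangularization, choose $J$ and $A_1$ as in Lemma 1 so that $A_1$ has eigenvalues $\lambda_1,\dots,\lambda_k$. Put $B_1=JB\Sigma^{1/2}$, $\tilde A=A_1^{-N}$, and
$$\mathbf B=[B_1,\ A_1^{-1}B_1,\ \dots,\ A_1^{1-N}B_1],\qquad \mathbf S_\ell=[S_{\ell N+a-b}]_{a,b=0}^{N-1}\quad(\ell\ge0).$$
We have
$$\mathbf S_0=I,\qquad \sum_\ell\mathbf S_\ell\mathbf S_\ell'=I+V,\qquad \sum_\ell\tilde A^\ell\mathbf B\mathbf S_\ell=0. \tag{8}$$
The first identity holds because $S_1=\dots=S_{N-1}=0$. Both sides of the second are the covariance of $(e_t+v_{t-N})_{0\le t<N}$, since $v_{-N},\dots,v_{-1}$ involve only noises of negative index. In the third, block column $b$ is $A_1^{-b}$ times the left side of (6).

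The matrix $\mathbf B$ has $k$ rows. Hence $\mathbf B=\tilde B\Pi$, where $\Pi$ has at most $k$ rows and $\Pi\Pi^*=I$. The pair $(\tilde A,\tilde B)$ is controllable. Set $\tilde S_\ell=\Pi\mathbf S_\ell\Pi^*$ and $\tilde S(\zeta)=\sum_\ell\tilde S_\ell\zeta^\ell$. By (8),
$$\tilde B\tilde S(\zeta)=\sum_\ell(\zeta^\ell I-\tilde A^\ell)\tilde B\tilde S_\ell=(\zeta I-\tilde A)X(\zeta),$$
with $X$ analytic in the unit disc.

By controllability, $[\zeta I-\tilde A,\ -\tilde B]$ has full row rank for every $\zeta$. It can therefore be completed by polynomial rows $[P_1,\ P_2]$ to a matrix with constant nonzero determinant. The identity
$$\begin{bmatrix}\zeta I-\tilde A&-\tilde B\\P_1&P_2\end{bmatrix}\begin{bmatrix}I&X\\0&\tilde S\end{bmatrix}=\begin{bmatrix}\zeta I-\tilde A&0\\P_1&P_1X+P_2\tilde S\end{bmatrix}$$
shows that $\det(\zeta I-\tilde A)$ divides $\det\tilde S(\zeta)$ in the disc.

Since $\tilde S(0)=I$, Jensen's formula and the concavity of $\ln\det$ give
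$$2N\sum_{i\le k}\ln|\lambda_i|\le\langle\ln\det\tilde S\tilde S^*\rangle\le\ln\det\langle\tilde S\tilde S^*\rangle=\ln\det(I+\Pi V\Pi^*).$$
Eigenvalue interlacing now yields (7). ∎

**Theorem 1.** Suppose $A$ has at most $n$ unstable eigenvalues, $n\ge1$, and (3) is stabilizable at delay $D$. Then
$$H(A)\le\frac{N+L}{N}\,C\Big(\frac n{N+L}\Big)\le\Big(1+\frac L{D+1}\Big)C\Big(\frac n{D+1}\Big). \tag{9}$$

**Proof.** See Appendix B. ∎

### B. Plants that attain the bound

**Lemma 3.** Under Assumption 1, $C$ is continuous, nondecreasing, and constant on $[r,\infty)$. The ratio $C(W)/W$ is nonincreasing, and
$$0<C(W)\le\frac W2\ln\Big(1+\frac{(L+1)\Gamma m}{W}\Big). \tag{10}$$

**Proof.** Monotonicity and constancy on $[r,\infty)$ follow from (4). Positivity follows from $h\not\equiv0$.

Let $(\Sigma,Q)$ satisfy the constraints in (4). On the circle, $hQh^*\le(L+1)\sum_\tau h_\tau Qh_\tau'$. Write $\Sigma^{-1}$ and $\langle Q\rangle$ as sums of real positive semidefinite matrices of rank one. Assumption 1 then gives
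$$\langle\operatorname{tr}\Sigma^{-1}hQh^*\rangle\le(L+1)\Gamma\operatorname{tr}\Sigma^{-1}\mathcal N(\langle Q\rangle)\le(L+1)\Gamma m.$$
The mean number of nonzero eigenvalues of $\Sigma^{-1}hQh^*$ is at most $W$. Jensen's inequality gives (10).

For $0<\alpha<1$, Lyapunov's convexity theorem provides a conjugation-invariant set carrying the fraction $\alpha$ of both $R_\Sigma(Q)$ and $\langle\operatorname{rank}Q\rangle$. Setting $Q=0$ outside it shows $C(\alpha W)\ge\alpha C(W)$. Together with monotonicity, this implies continuity. ∎

**Theorem 2.** Under Assumption 1, there is a sequence $\varepsilon_D\to0$, depending only on the network, such that
$$1-\varepsilon_D\le\frac{\mathcal H(n,D)}{C\big(n/(D+1)\big)}\le1+\frac L{D+1} \tag{11}$$
for all $D$ and all even $n\ge2$. If $h(1)\ne0$, then (11) holds for all $n\ge1$. In either case, the ratio tends to one whenever $n,D\to\infty$.

**Proof.** See Appendix C. ∎

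**Remark 2.** Suppose no finite $\Gamma$ exists. Then there are $\ell,v$ for which the coefficients of $f=\ell'hv$ have Euclidean norm one, while $\sum_j(\ell'c_jv)^2$ is arbitrarily small. Fix $a_0>1$. By equivalence of norms, $|f(1/a)|\ge\delta$ for some $a\in[a_0,2a_0]$, where $\delta>0$ depends only on $a_0$ and $L$.

Restrict the control to multiples of $v$ and $B$ to multiples of $\ell'$. Apply Lemma 1b) to the resulting scalar network, with $\Sigma=1$ and $G=-a^N/f(1/a)$. This gives $\mathcal H(1,D)\ge\ln a_0$. Hence $\mathcal H(1,D)=\infty$ for every $D$.

**Remark 3.** Condition (9) is necessary for each plant, but it is not sufficient. Theorem 2 says that no necessary condition involving only $n$, $H(A)$, $D$ and the network can improve on it to leading order. Both theorems concern (3), in which no decoder is placed between the network and the plant.

## IV. Application

We now turn the entropy law into a statement about delay margins.

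**Theorem 3.** Let Assumption 1 hold, and suppose $C(W)=H$ has exactly one solution $W_H>0$. Then
$$\lim_{n\to\infty}\frac{\Delta(n,H)}n=\frac1{W_H}. \tag{12}$$
The uniqueness hypothesis holds for all but countably many $H\in(0,C(r))$.

**Proof.** Fix $W>0$ and let $D=\lfloor n/W\rfloor$. By Theorem 2 and Lemma 3, $\mathcal H(n,D)\to C(W)$. If $W>W_H$, this limit exceeds $H$, so $\Delta(n,H)\ge D$ for large $n$. If $W<W_H$, the limit is below $H$, so $\Delta(n,H)<D$ for large $n$. This proves (12).

Finally, $C$ is continuous and nondecreasing, and $C(0+)=0$ by (10). Such a function has at most countably many intervals of constancy. ∎

Call the network a *routing network* if $r=m$ and
$$h(w)=b(w)I,\qquad \mathcal N(U)=\sigma^2U,\qquad b\not\equiv0,\quad\sigma>0.$$
Assumption 1 then holds. In the network of [1, Remark 1], let path $i$ have delay $D+d_i$ and lose packets independently with probability $p_i\in(0,1)$. This is a routing network with
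$$b(w)=\sum_i(1-p_i)w^{d_i},\qquad\sigma^2=\sum_ip_i(1-p_i).$$
Here $b(1)>0$, so (11) holds for every $n$.

For a routing network, let $s(w)=|b(w)|^2/\sigma^2$ on the unit circle. Let $s^\downarrow$ be its decreasing rearrangement on $[0,1]$.

**Theorem 4.** The following hold for every routing network.

a) Put $\alpha=\min\{1,W/m\}$, and define $\beta$ by $\int_0^\alpha(\beta-1/s^\downarrow(x))_+\,dx=1$. Then
$$C(W)=\frac m2\int_0^\alpha\big(\ln(\beta s^\downarrow(x))\big)_+\,dx, \tag{13}$$
and (12) holds for every $H\in(0,C(m))$.

b) Every plant that is stabilizable at delay $D$ satisfies
$$\sum_i\big(|\lambda_i|^{2(D+1)}-1\big)<m(D+1)\max_{|w|=1}s(w). \tag{14}$$

c) Let $L=0$, so that $s$ is constant, and let $0<H<\frac m2\ln(1+s)$. Let $y>1$ solve $(y-1)/\ln y=ms/(2H)$. Then, for every $n\ge1$,
$$\Delta(n,H)+1\le\frac{n\ln y}{2H}, \tag{15}$$
and the ratio of the two sides tends to one as $n\to\infty$.

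**Proof.** a) Put $\hat Q=\sigma^2\Sigma^{-1/2}Q\Sigma^{-1/2}$. The first constraint in (4) becomes $\langle\hat Q\rangle<I$, and the objective becomes $\frac12\langle\ln\det(I+s\hat Q)\rangle$. Thus we may take $\Sigma=I$.

Regard the eigenvalues of $\hat Q$ as one function on $m$ copies of the circle. Its integral is less than $m$, and its support has measure at most $m\alpha$. The best value on a given support depends only on the distribution of $s$ there and increases with $s$. So the support should lie where $s$ is largest, and ordinary water-filling gives the upper bound in (13).

Conversely, choose a conjugation-invariant set of measure $\alpha$ on which $s$ is largest. Put $\hat Q=(1-\epsilon)(\beta-1/s)_+I$ there and $\hat Q=0$ elsewhere. Letting $\epsilon\to0$ proves (13).

Since $\Sigma$ is fixed, $C$ is concave by the splicing argument in Step 3 of Appendix B. It therefore takes each value in $(0,C(m))$ exactly once.

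b) Inequality (7) is a weak log-majorization. Hence $\sum_i(|\lambda_i|^{2N}-1)\le\operatorname{tr}V$; see [16, Chapter II]. Since $\sigma^2U<\Sigma$,
$$\operatorname{tr}V=N\langle|b|^2\operatorname{tr}\Sigma^{-1}GG^*\rangle\le N\max|b|^2\operatorname{tr}\Sigma^{-1}U<Nm\max s.$$

c) By (13), $C(W)=\frac W2\ln(1+ms/W)$ for $W\le m$. Thus (9) becomes (2), and $W_H=2H/\ln y$. Theorem 1 forces $n/(D+1)\ge W_H$, which gives (15). Theorem 3 gives the limit. ∎

## V. Examples

**Example 1.** Take one input and one path with loss probability $0.1$, so that $s=9$. Fix $H=1/2$. By (1), the scalar plant with this entropy has delay margin $1$.

In Theorem 4c), $\ln y=3.474\ldots$. Spreading the same entropy over $n$ suitably placed modes therefore gives a margin of $(3.474\ldots-o(1))\,n$. No plant with this entropy and $n$ unstable modes has a margin above $n\ln y-1$.

If each mode has modulus $e^{H/n}$ and its own input, (1) gives a margin asymptotic to $n\ln n$. For $n=100$ that margin is $679$, whereas (15) allows at most $346$ with a shared input. Thus the diagonal formula, applied mode by mode to a coupled plant, overestimates the margin by an unbounded factor.

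**Example 2.** Take $m=1$ and a path with delay $D$, loss probability $p$, and SNR $s_0=(1-p)/p$. Add an independent path with delay $D+1$ and the same loss probability. Then
$$s^\downarrow(x)=2s_0\cos^2(\pi x/2).$$
This exceeds $s_0$ for $x<1/2$, so the second path strictly increases $C(W)$ for $W\le1/2$.

For $W\ge1$ and $p\to0$, we have $\beta\to1$ and $\langle\ln s\rangle=\ln(s_0/2)$. Hence $C(W)=\frac12\ln(s_0/2)+o(1)$, compared with $\frac12\ln(1+s_0)$ for one path.

Now fix a small $p$ and let $n/D\to W$ as $D\to\infty$. The second path raises the largest stabilizable entropy if $0<W\le1/2$, and lowers it if $W\ge1$.

## VI. Conclusion

For a multi-delay network with independent control-dependent noises and finite SNR, the largest entropy compatible with $n$ unstable modes and delay margin $D$ is asymptotic to $C(n/(D+1))$ as $n,D\to\infty$. The upper bound holds for all $n$ and $D$, and covers nonlinear controllers. The matching plants are stabilized by the linear controllers of [1]. Our proof does not give a rate for $\varepsilon_D$ in (11).

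## Appendix A: Proof of Lemma 1

*Step 1: a second-moment criterion.* This step is the standard argument behind the criteria in [17]. With $\xi_t=(x_t,u_{t-1},\dots,u_{t-D-L})$ and $\bar B=[B',0]'$, system (3) reads
$$\xi_{t+1}=\mathcal A\xi_t+\mathcal Bu_t+\bar B\sum_j\omega_t^jc_ju_{t-\tau_j}.$$
Let $M\ge0$ be indexed like $(\xi_t,u_t)$. Write $Z$ for its $\xi\xi$-block and $M_j$ for its diagonal block belonging to $u_{t-\tau_j}$. Put
$$\mathcal L(M)=[\mathcal A\ \ \mathcal B]M[\mathcal A\ \ \mathcal B]'+\bar B\sum_jc_jM_jc_j'\bar B'.$$
This map sends the second moment of $(\xi_t,u_t)$ to that of $\xi_{t+1}$. We claim that stabilizability is equivalent to
$$Z>\mathcal L(M)\quad\text{for some }M\ge0. \tag{16}$$

If the system is stabilizable, start one controlled trajectory at each standard basis vector. Let $M$ be the sum of their second moments over $0\le t\le T$. Then $Z-\mathcal L(M)$ equals $I$ minus the sum of the matrices $\mathbf E\,\xi_{T+1}\xi_{T+1}'$. This is positive definite for large $T$.

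Conversely, assume (16) and put $\mathcal K=M_{u\xi}Z^{-1}$. A Schur complement gives $M\ge[I\ \ \mathcal K']'Z[I\ \ \mathcal K']$. The second-moment map $\mathcal L_{\mathcal K}$ of the feedback $u_t=\mathcal K\xi_t$ therefore satisfies $\mathcal L_{\mathcal K}(Z)<Z$. This map is positive, so its powers decay exponentially. The feedback is thus stabilizing.

*Step 2: part a).* The matrix $F=\mathcal A+\mathcal B\mathcal K$ is Schur stable because $FZF'<Z$. Write $u_{t-\tau_j}=\mathcal K_j\xi_t$ in closed loop, and define
$$Z_0=\sum_{k\ge0}\mathcal L_{\mathcal K}^k(\bar B\bar B'),\qquad\Sigma=I+\sum_jc_j\mathcal K_jZ_0\mathcal K_j'c_j',\qquad G_t=\mathcal KF^t\bar B\Sigma^{1/2}.$$
Then $Z_0=FZ_0F'+\bar B\Sigma\bar B'$ and $\mathcal K_jF^t\bar B\Sigma^{1/2}=G_{t-\tau_j}$. Hence $\mathcal K_jZ_0\mathcal K_j'=U$ for every $j$. So $\Sigma=I+\mathcal N(U)$, and the pair is feasible.

The noise-free matrix trajectory with $\xi_0=\bar B\Sigma^{1/2}$ and inputs $G_t$ has
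$$x_t=\sum_{k=0}^tA^{t-k}B\Sigma^{1/2}S_k. \tag{17}$$
It tends to zero. Multiplying by $A_1^{-t}J$ and letting $t\to\infty$ gives (6). If $(A_1,JB)$ were not controllable, an unstable mode would be unaffected by the input, contradicting stabilizability.

*Step 3: part b).* Consider the real vector space $\mathbb R[w]^m/S\,\mathbb R[w]^m$. By the Smith form, multiplication by $w$ on it has characteristic polynomial proportional to $\det S$. The real Schur form provides a further quotient on which this map has eigenvalues $w_1,\dots,w_n$. These are nonzero because $S(0)=I$.

Let $A^{-1}$ be the induced map on this quotient. Let $B\Sigma^{1/2}$ send each constant vector to its class. Then $(A^{-1},B)$ is controllable and $\sum_kA^{-k}B\Sigma^{1/2}S_k=0$. So the trajectory (17) reaches zero in finite time.

Consider the states $x$ that the noise-free system can steer to $\xi=0$ in finite time from zero input history. They form a subspace containing the range of $B$. This subspace is $A^{-1}$-invariant, since one may first wait for one step. It is therefore the whole space. Any input history can be cleared by applying zero inputs, so every $\xi_0$ can be steered to zero in finite time.

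Sum the outer products of $(\xi_t,u_t)$ over time and over the columns of the trajectory (17), and call the result $M^{(0)}$. Form $M^{(1)}$ in the same way from finite trajectories that steer the standard basis vectors to zero. For $M=M^{(0)}+\epsilon M^{(1)}$, telescoping gives
$$Z-\mathcal L(M)=\epsilon I+\bar B\Big(\Sigma-\mathcal N(U)-\epsilon\sum_jc_jM_j^{(1)}c_j'\Big)\bar B'.$$
This is positive definite for small $\epsilon>0$, so (16) holds.

For a delay $D'<D$, replace $G$ by $w^{D-D'}G$. This leaves $S$, $U$ and the plant unchanged. ∎

## Appendix B: Proof of Theorem 1

Assume $H(A)>0$, and keep the notation of Lemma 2. Put $N_1=N+L$ and $W=n/N_1$. Fix a real $r\times r$ matrix $P>0$ and a number $\kappa\ge0$. For $\eta\ge0$, define
$$\psi(\eta)=\max_{q\ge0}\{\ln(1+\eta q)-q-\kappa\mathbf 1_{q>0}\}.$$
This function is nonnegative and nondecreasing, and $\psi(0)=0$. The least maximizer $q(\eta)$ is a Borel function with values in $[0,1]$.

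*Step 1: separating the network from the control.* Let $\mathcal T$ map $(P^{1/2}\bar u_t)_{-L\le t<N}$ to $(v_t)_{0\le t<N}$ by convolution with $gP^{-1/2}$. Let $\eta_i$ be the eigenvalues of $\mathcal T^*\mathcal T$. Let $q_i$ be those of the covariance of $(P^{1/2}\bar u_t)_{-L\le t<N}$, so that $\sum_iq_i=N_1\operatorname{tr}PU$.

Horn's inequality for singular values of products gives $\prod_{i\le k}\nu_i\le\prod_{i\le k}\eta_iq_i$ for every $k$ [16]. The function $x\mapsto\ln(1+e^x)$ is increasing and convex. Lemma 2 therefore implies
$$2NH(A)\le\sum_{i\le n}\ln(1+\eta_iq_i)\le\sum_i\psi(\eta_i)+N_1\operatorname{tr}PU+\kappa n. \tag{18}$$

*Step 2: passing to frequencies.* Put $\Theta=P^{-1/2}g^*gP^{-1/2}$ on the unit circle. For $\phi\in[0,2\pi)$, consider convolution with $gP^{-1/2}$ on sequences satisfying $f_{t+N_1}=e^{-i\phi}f_t$. In the coordinates $-L\le t<N$, the matrix $\mathcal T$ consists of $N$ block rows of this operator.

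The sequences $w^{-t}$ with $w^{N_1}=e^{i\phi}$ are orthogonal over one period. They block-diagonalize the operator, with blocks $g(w)P^{-1/2}$. Deleting rows cannot increase singular values, so
$$\sum_i\psi(\eta_i)\le\sum_{w^{N_1}=e^{i\phi}}\operatorname{tr}\psi(\Theta(w)).$$
Averaging over $\phi$ bounds the left side by $N_1\langle\operatorname{tr}\psi(\Theta)\rangle$.

The spectrum $Q=P^{-1/2}q(\Theta)P^{-1/2}$ satisfies
$$\langle\operatorname{tr}\psi(\Theta)\rangle=2R_\Sigma(Q)-\operatorname{tr}P\langle Q\rangle-\kappa\langle\operatorname{rank}Q\rangle.$$
By (18), for each $P>0$ and $\kappa\ge0$ there is thus a spectrum $Q$ with
$$\frac{2N}{N_1}H(A)\le2R_\Sigma(Q)+\operatorname{tr}P(U-\langle Q\rangle)+\kappa(W-\langle\operatorname{rank}Q\rangle). \tag{19}$$

*Step 3: choosing $P$ and $\kappa$.* For real $U_1\ge0$ and $W_1\ge0$, let
$$\varphi(U_1,W_1)=\sup\{2R_\Sigma(Q):\langle Q\rangle\le U_1,\ \langle\operatorname{rank}Q\rangle\le W_1\}.$$
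This function is finite and nondecreasing. It is also concave. Indeed, by Lyapunov's convexity theorem, two spectra can be spliced along a conjugation-invariant set so that $R_\Sigma(Q)$, $\langle Q\rangle$ and $\langle\operatorname{rank}Q\rangle$ all take any one prescribed convex combination of their values.

Choose $U_1=U+\epsilon I$ with $\epsilon>0$ so small that $\mathcal N(U_1)<\Sigma$. Then $\varphi(U_1,W)\le2C(W)$. At the interior point $(U_1,W)$, the function $\varphi$ has a supergradient $(P_0,\kappa)$. Monotonicity gives $P_0\ge0$ and $\kappa\ge0$. Every spectrum therefore satisfies
$$2R_\Sigma(Q)\le2C(W)+\operatorname{tr}P_0(\langle Q\rangle-U_1)+\kappa(\langle\operatorname{rank}Q\rangle-W).$$
Use (19) with this $\kappa$ and with $P=P_0+\delta I$, $\delta>0$. Its right side is at most $2C(W)+\delta\operatorname{tr}U$. Letting $\delta\to0$ gives the first inequality in (9). The second follows from the monotonicity of $C$. ∎

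## Appendix C: Proof of Theorem 2

The upper bound is Theorem 1. The last assertion follows from the even case, because $\mathcal H$ is nondecreasing in $n$ and $C(\frac{n-1}N)\ge(1-\frac1n)C(\frac nN)$.

For the lower bound, consider any sequence with $D\to\infty$, where $n$ is even unless $h(1)\ne0$. It suffices to show $\liminf\mathcal H(n,D)/C(n/N)\ge1$. Passing to subsequences, we may assume $n/N\to W\in[0,\infty]$.

### Case 1: $W>0$

Put $W_0=\min\{W,r\}$, so that $C(n/N)\to C(W_0)$. Fix $(\Sigma,Q)$ satisfying the constraints in (4) at $W_0$. We prove $\liminf\mathcal H(n,D)\ge R_\Sigma(Q)$.

*Step 1: a feasible polynomial.* On the unit circle, define
$$\Lambda=(I+gQg^*)^{1/2},\qquad a_k=(-1)^kQg^*\Lambda^{-k-1}\quad(k\ge0).$$
The $a_k$ are uniformly bounded and have real Fourier coefficients. With $Y=gQ^{1/2}$, the sum $\sum_kY^*(I+YY^*)^{-k-1}Y$ is the orthogonal projection onto the range of $Y^*$. Hence
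$$\sum_ka_ka_k^*\le Q. \tag{20}$$
Summing a geometric series gives, for $|\zeta|<1$,
$$I+\sum_k\zeta^{k+1}ga_k=\Lambda(I+\zeta\Lambda)(\Lambda+\zeta I)^{-1}. \tag{21}$$

Let $K=\lfloor\sqrt D\rfloor$ and $T=N+K$. Let $a_k^K$ be the Fejér mean of $a_k$ of degree $K$, regarded as a Laurent polynomial. Define the real polynomial
$$G(w)=\sum_{k=0}^Kw^{K+kT}a_k^K(w).$$
Its $k$th term has exponents in $[kT,kT+2K]$. These intervals are disjoint because $2K<T$. The Fejér multipliers lie in $[0,1]$, so Parseval's identity and (20) give
$$U=\sum_{k=0}^K\langle a_k^K(a_k^K)^*\rangle\le\langle Q\rangle.$$
Thus $(\Sigma,G)$ is feasible, and
$$S(w)=I+g(w)\sum_{k=0}^Kw^{(k+1)T}a_k^K(w). \tag{22}$$

*Step 2: locating zeros.* By the Fejér–Lebesgue theorem, for almost every $\theta\in[0,2\pi)$ we have $a_k^K(e^{i\theta})\to a_k(e^{i\theta})$ for all $k$. Fix such a $\theta$. Put $\ell=\lfloor T\theta/2\pi\rfloor$ and
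$$w_\ell(z)=\exp\frac{2\pi i\ell+z}{T},\qquad z\in\Omega=\{\operatorname{Re}z<0,\ 0<\operatorname{Im}z<2\pi\}.$$
Then $w_\ell(z)^T=e^z$. Also $w_\ell(z)=e^{i(\theta+\delta)}$ for a complex $\delta$ with $|\delta|\le(2\pi+|z|)/T$.

Bernstein's inequality for trigonometric polynomials, applied to each term of the Taylor series in $\delta$, gives
$$\|a_k^K(w_\ell(z))-a_k^K(e^{i\theta})\|\le(e^{K|\delta|}-1)\sup_j\|a_j\|_\infty .$$
Since $K/T\to0$, this tends to zero uniformly in $k$ and locally uniformly in $z$. The sum in (22) is dominated by a geometric series with ratio $|e^z|$. So $S(w_\ell(z))$ converges locally uniformly on $\Omega$ to the matrix (21), evaluated at $e^{i\theta}$ and $\zeta=e^z$.

Let $\mu_j(\theta)\ge1$ be the eigenvalues of $\Lambda(e^{i\theta})$. The determinant of the limit is not identically zero. It vanishes at $z=-\ln\mu_j(\theta)+i\pi$ for each $\mu_j(\theta)>1$. By Hurwitz's theorem, $\det S(w_\ell(z))$ has zeros converging to these points, with the corresponding multiplicities.

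*Step 3: selecting zeros.* List the numbers $\ln(1/|w|)$, over the zeros of $\det S$ in the disc, as $\gamma_1\ge\gamma_2\ge\cdots$. Keep conjugate zeros adjacent, and pad the list with the value $0$.

If there are at least $n$ zeros, then either the first $n-1$ or the first $n$ are closed under conjugation. Otherwise select all of them. With $\kappa_D=T\gamma_{n-1}$, Lemma 1b) gives
$$\mathcal H(n,D)\ge\sum_{i<n}\gamma_i=\frac{n-1}T\kappa_D+\frac1T\sum_i(T\gamma_i-\kappa_D)_+. \tag{23}$$
Passing to a further subsequence, assume $\kappa_D\to\kappa\in[0,\infty]$. If $\kappa=\infty$, the required bound follows at once from (23). So let $\kappa<\infty$.

Let $\Xi_D(\theta)$ be the sum of $(-\operatorname{Re}z-\kappa_D)_+$ over the zeros $z\in\Omega$ of $\det S(w_\ell(z))$. The sectors $w_\ell(\Omega)$, $0\le\ell<T$, are disjoint, and each $\ell$ corresponds to a $\theta$-interval of length $2\pi/T$. The last term of (23) is therefore at least the mean of $\Xi_D$. Step 2 and Fatou's lemma yield
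$$\liminf\mathcal H(n,D)\ge\kappa W_0+\Big\langle\sum_j(\ln\mu_j-\kappa)_+\Big\rangle\ge\Big\langle\sum_j\ln\mu_j\Big\rangle=R_\Sigma(Q).$$
The second inequality holds because at most $\operatorname{rank}Q$ of the $\mu_j$ exceed one, and $\langle\operatorname{rank}Q\rangle\le W_0$.

### Case 2: $W=0$

Write $W_D=n/N$. By (10), it suffices to prove
$$\mathcal H(n,D)\ge(1-o(1))\frac{W_D}2\ln\frac1{W_D}. \tag{24}$$

Choose an entry $f=h_{ab}$ of $h$ and a point $w_0=e^{i\theta_0}$ with $f(w_0)\ne0$. Take $w_0=1$ if $h(1)\ne0$. Put
$$K=\Big\lfloor\frac1{W_D\ln^2W_D}\Big\rfloor,\qquad\chi(w)=\frac1K\sum_{t=0}^{K-1}\cos(t\theta_0)w^t,\qquad\mu=\pm\epsilon\sqrt K.$$
Let $\Sigma=I$, and let $G$ have $(b,a)$ entry $\mu\chi$ and all other entries zero. Then $U\le\epsilon^2I$, so the pair is feasible for a small fixed $\epsilon>0$. Moreover,
$$\det S(w)=1+\mu w^NF(w),\qquad F=\chi f.$$

We have $K\to\infty$, and $\chi(w_0)$ tends to $1$ or $1/2$. So $F(w_0)$ has a nonzero limit. The derivative of $F$ is $O(K)$ on the unit disc.

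Choose $z_0$ with $\mu w_0^Ne^{z_0}F(w_0)=-1$ and $|\operatorname{Im}z_0|\le\pi$. Then $-\operatorname{Re}z_0=\frac12\ln K+O(1)$. If $w_0=1$, choose the sign of $\mu$ so that $z_0$ is real. For integers $|k|\le n$ and for $|z|\le1$, consider
$$w=w_0\exp\frac{z_0+2\pi ik+z}{N}.$$
For large $D$ these points lie in the disc, and
$$|w-w_0|=O\big((n+\ln K)/N\big)=O\big(W_D\ln(1/W_D)\big)=o(1/K).$$
Hence $\det S(w)=1-e^z(1+o(1))$, uniformly in $k$ and $z$.

By Rouché's theorem, each $k$ gives exactly one zero with $|z|<1$. These $2n+1$ zeros are distinct because $n/N\to0$. Each satisfies
$$\ln\frac1{|w|}\ge\frac{\frac12\ln K-O(1)}{N}.$$
If $w_0=1$, the zero for $k=0$ is real, by uniqueness and conjugation symmetry.

From these zeros and their conjugates, select exactly $n$ that are closed under conjugation, using the real zero when $n$ is odd. Since $\ln K\sim\ln(1/W_D)$, Lemma 1b) gives (24). ∎
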